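# A parity law for the SQP step whose Hessian is evaluated at the new multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential quadratic programming (SQP) normally evaluates the Hessian of the Lagrangian at a multiplier known in advance. The filter method of Pei, Dong and Kong needs it at the multiplier that the subproblem is about to return, so its step is defined by a bilinear system. We ask when this system can be solved. With $n$ variables and $1\le m<n$ equality constraints, it has a real solution for almost all first and second order data if and only if $\binom nm$ is odd. When $\binom nm$ is even, the objective and the constraints can be given positive definite Hessians so that no real step exists, for these or any nearby data. In every size there is also an open set of data with $\binom nm$ real steps, all with a positive definite reduced Hessian. Deciding whether a real step exists is complete for the existential theory of the reals.

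**Keywords:** equality constrained optimization, sequential quadratic programming, filter method, Lagrange multiplier, nonsingular bilinear map.

## 1. Introduction

SQP is a standard approach to nonlinear equality constrained optimization [7]. Each iteration forms the Hessian of the Lagrangian at a multiplier estimate and solves a linear system for a direction and a new multiplier. The estimate is usually the previous multiplier, or an explicit function of the current point as in the update formulas studied by Tapia [14].

Filter methods were introduced by Fletcher and Leyffer [3], and Wächter and Biegler [16] developed their line search theory. Pei, Dong and Kong [8] proposed a line search filter whose two entries measure the two residuals of the Karush–Kuhn–Tucker (KKT) conditions. To make the search direction reduce both entries, they require the Hessian to agree with the one at the *new* multiplier. This requirement is circular, since the new multiplier depends on the Hessian. Their analysis starts from a sequence of such steps and does not ask whether the steps exist.

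The question leads to $n$ bilinear equations on a product of projective spaces of dimensions $m$ and $n-m$. Unrestricted systems of this kind are well understood. They generically have $\binom nm$ complex zeros (see [11]). Hopf [4], Stiefel [12] and Behrend [2] proved that a real zero exists when $\binom nm$ is odd. Lam [5], following Milgram [6], constructed systems without real zeros when it is even. The resulting equivalence is recorded by Sumi, Miyazaki and Sakata [13, Proposition 2.4]. Ranestad, Seigal and Wang [9] studied the possible numbers of real zeros and showed that all zeros can be real.

These constructions do not answer the SQP question, because Hessians are symmetric, and symmetry can change the answer to problems of this type. For example, a linear space of real $4\times4$ matrices whose nonzero members are invertible can have dimension four. Adams, Lax and Phillips [1] showed that the maximum is three for symmetric matrices.

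In this paper we prove that the parity of $\binom nm$ still decides the matter. A real step exists for generic data exactly when $\binom nm$ is odd. In the even case it can fail to exist on an open set of data with positive definite Hessians. We also determine the largest generic number of steps with a positive definite reduced Hessian, and the complexity of deciding whether a step exists.

The main difference from the earlier work is that our systems come from optimization problems. We show that a system of Milgram–Lam type has a hidden Hessenberg structure, and that systems with this structure are limits of SQP systems up to changes of coordinates. This strengthens Lam's theorem in the borderline case of $n$ equations. To our knowledge, neither the question nor this strengthening has appeared before.

Section 2 defines the step. Section 3 contains the proofs, Section 4 gives explicit examples, and Section 5 concludes.

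Throughout, $1\le m<n$ and $d=n-m$. Norms are Euclidean. *Generic* means outside a proper algebraic subset, and hence outside a closed set of measure zero. We use Kummer's criterion: $\binom nm$ is odd if and only if $m$ and $d$ have no binary digit 1 in a common position.

## 2. The self-consistent step

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Let $L(x,y)=f(x)-y^Tc(x)$. The *data* at a point $x$ are

$$g=\nabla f(x),\quad G=\nabla^2f(x),\quad c=c(x),\quad A=\nabla c(x)\in\mathbb R^{n\times m},\quad C_i=\nabla^2c_i(x).$$

Every choice of data with symmetric $G,C_1,\dots,C_m$ comes from quadratic functions. Put

$$H(y)=\nabla^2_{xx}L(x,y)=G-\sum_{i=1}^m y_iC_i .$$

At an iterate $x=x_k$, Algorithm I of [8] obtains a direction $p$ and a new multiplier $y$ from

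$$\begin{pmatrix}H_k&-A\\A^T&0\end{pmatrix}\begin{pmatrix}p\\y\end{pmatrix}=-\begin{pmatrix}g\\c\end{pmatrix}. \tag{2}$$

Condition (4) of [8] requires

$$(H(y)-H_k)\Delta=O(\|\Delta\|^2). \tag{3}$$

Taking $\Delta=\alpha p$ and letting $\alpha\downarrow0$, as the line search analysis in [8, Lemma 3.2] allows, gives $H_kp=H(y)p$. Hence, whichever $H_k$ is used, the pair $(p,y)$ must solve

$$H(y)p-Ay+g=0,\qquad A^Tp+c=0. \tag{4}$$

Conversely, a solution of (4) satisfies (2) and (3) with $H_k=H(y)$. System (4) says that

$$\frac{\mathrm d}{\mathrm d\alpha}\Big|_{\alpha=0}\begin{pmatrix}\nabla_xL(x+\alpha p,y)\\c(x+\alpha p)\end{pmatrix}=-\begin{pmatrix}\nabla_xL(x,y)\\c(x)\end{pmatrix},$$

which explains why it suits a filter built on these two residuals.

We call a real or complex solution of (4) a *step*. A step is *simple* if the Jacobian of (4) is nonsingular there. Its *KKT matrix* is the matrix in (2) with $H_k=H(y)$. A real step is *admissible* if $A$ has full column rank and $H(y)$ is positive definite on $\ker A^T$. This is the pointwise form of Assumptions (G3) and (G4) of [8].

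At a KKT pair $(x_*,y_*)$, the pair $(0,y_*)$ is a step, and the Jacobian of (4) equals its KKT matrix. If that matrix is nonsingular, the implicit function theorem gives a real step at every $x$ near $x_*$. The difficulty therefore lies away from regular solutions.

We now make (4) homogeneous. A *system* is a bilinear map $\Phi:W\times V\to\mathbb R^n$ with $\dim W=m+1$ and $\dim V=d+1$. Its components are its *rows*. Its *zeros* are taken in $\mathbb P(W)\times\mathbb P(V)$, over $\mathbb R$ or $\mathbb C$. A system is *nonsingular* if it has no real zero. Two systems are *equivalent* if they differ by invertible linear changes in $W$, $V$ and $\mathbb R^n$.

When $A$ has full column rank, the *system of the data* is

$$\Phi\big((s,y),(p,t)\big)=\Big(sG-\sum_i y_iC_i\Big)p+t(sg-Ay),\qquad V=\{(p,t):A^Tp+tc=0\}. \tag{5}$$

The steps are its zeros with $st\ne0$, normalized by $s=t=1$.

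**Lemma 2.1.** *Every real system close to a nonsingular system is nonsingular. Suppose instead that a system has finitely many complex zeros, all simple. Then every nearby real or complex system has one simple zero near each of them and no other zeros. Real zeros stay real under real perturbations. The same statements hold for small perturbations of the data in (5).*

**Proof.** The product of projective spaces is compact. Outside a given neighborhood of the zeros, $\|\Phi(w,v)\|/(\|w\|\|v\|)$ is therefore bounded away from zero, and this persists under small perturbations. Near a simple zero, the implicit function theorem gives a unique zero of the perturbed system, again simple. If the original zero and the perturbation are real, uniqueness forces the new zero to equal its conjugate. Finally, a basis of $V$ in (5) can be chosen locally as a continuous function of the data. □

## 3. Existence of the step

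We first identify a class of systems that can be approximated by systems of data.

A system is *triangular* if there are coordinates $(z,t)\in\mathbb R^d\times\mathbb R$ on $V$ and a nonzero linear form $s$ on $W$ such that its first $d$ rows are

$$r_i=\sum_{k\le i}T_{ik}(w)z_k+\gamma_i\,s(w)\,t,\qquad i=1,\dots,d. \tag{6}$$

Here the $T_{ik}$ are linear forms and the $\gamma_i$ are constants. The last $m$ rows are unrestricted.

For $\delta>0$, let $\Phi_\delta$ be obtained by adding $\sum_{k=i+1}^d\delta^{k-i}T_{ki}(w)z_k$ to $r_i$ for each $i\le d$. Then $\Phi_\delta\to\Phi$ as $\delta\to0$. After multiplication by $\delta^i$, row $i$ of $\Phi_\delta$ becomes

$$(S_\delta(w)z)_i+\delta^i\gamma_i\,s(w)\,t, \tag{7}$$

where $S_\delta(w)$ is the *symmetric* matrix whose $(i,k)$ and $(k,i)$ entries are $\delta^iT_{ik}(w)$ for $k\le i$.

Scaling $S_\delta(w)$ on both sides by $\operatorname{diag}(\delta^{-i/2})$ produces the entries $\delta^{(i-k)/2}T_{ik}(w)$. The scaled matrix tends to $\operatorname{diag}(T_{ii}(w))$, which proves the following fact.

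(D) *If all $T_{ii}(w)$ are positive (negative), then $S_\delta(w')$ is positive (negative) definite for all $w'$ near $w$ and all small $\delta>0$.*

**Lemma 3.1.** *Let $\Phi$ be triangular and have no real zero with $z=0$. Suppose that all $T_{ii}(\bar w)$ are positive for some $\bar w\in\ker s$. Let $[g\ A]$ be any $n\times(m+1)$ matrix of full column rank, and let $c=0$.*

*For every small $\delta>0$ there are positive definite $G,C_1,\dots,C_m$ such that the system of the data is equivalent to $\Phi_\delta$, by changes that preserve $s$ and $t$. If $s(w)=1$ and $w$ corresponds to $(1,y)$, then the restriction of $H(y)$ to $\ker A^T$ is congruent to $S_\delta(w)$.*

**Proof.** Choose a basis $w^1,\dots,w^m$ of $\ker s$ close to $\bar w$. Choose $w^0$ with $s(w^0)=1$, and add a large multiple of $\bar w$ to it. Then all $T_{ii}(w^j)$ are positive. By (D), the matrices $S_\delta(w^0),\dots,S_\delta(w^m)$ are positive definite for small $\delta$.

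With its first $d$ rows scaled as in (7), $\Phi_\delta$ has the form

$$\begin{pmatrix}S_\delta(w)\\B(w)\end{pmatrix}z+t\,b(w),$$

where $B$ and $b$ are linear in $w$. The map $b$ is injective, because $\Phi$ has no real zero with $z=0$. The first $d$ entries of $b(w)$ vanish when $s(w)=0$. Define

$$\tilde g=b(w^0),\qquad \tilde A=[\,b(w^1)\ \cdots\ b(w^m)\,],\qquad M_j=\begin{pmatrix}S_\delta(w^j)&B(w^j)^T\\B(w^j)&\lambda I_m\end{pmatrix}.$$

For large $\lambda$, every $M_j$ is positive definite by the Schur complement criterion.

Put $\tilde G=M_0$ and $\tilde C_j=M_j$ for $j\ge1$. The matrix $\tilde A$ has rank $m$ and its first $d$ rows vanish, so $\ker\tilde A^T=\{(z,0):z\in\mathbb R^d\}$. Substituting $p=(z,0)$ and $w=sw^0-\sum_jy_jw^j$ in (5) gives exactly the scaled system $\Phi_\delta$. At $s=1$ the reduced Hessian is $S_\delta(w)$.

Both $[\tilde g\ \tilde A]$ and $[g\ A]$ have full column rank, so there is an invertible $P$ with $P^T[\tilde g\ \tilde A]=[g\ A]$. Take $G=P^T\tilde GP$ and $C_j=P^T\tilde C_jP$. This replaces $p$ by $Pp$ in (5) and multiplies the system by $P^T$, which preserves all the stated properties. □

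It remains to find triangular systems with many real zeros and with none. From now on $W$ and $V$ are the spaces of polynomials

$$u(\zeta)=\sum_{i=0}^mu_i\zeta^i,\qquad v(\zeta)=\sum_{h=0}^dv_h\zeta^h,$$

and $s=u_m$. The first system is the familiar one that describes factorizations of a polynomial.

**Lemma 3.2.** *There is a triangular system with $T_{ii}=u_0$ for all $i$ that has exactly $\binom nm$ complex zeros. They are real and simple, and satisfy $st\ne0$, $z\ne0$ and $u_0/s>0$.*

**Proof.** Let $q(\zeta)=\prod_{i=1}^n(\zeta+i)$, $t=v_d$ and $z_k=v_{k-1}$. As rows, take the coefficients of $\zeta^0,\dots,\zeta^{n-1}$ in $uv-st\,q$. The coefficient of $\zeta^n$ vanishes identically. The first $d$ rows have the form (6) with $T_{ii}=u_0$.

At a zero we have $st\,q=uv\ne0$. So the zeros are the $\binom nm$ factorizations of $q$ into monic factors of degrees $m$ and $d$. Both factors are real and have positive constant terms.

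The derivative at a zero is $(\dot u,\dot v)\mapsto\dot uv+u\dot v$, where $\deg\dot u<m$ and $\deg\dot v<d$. It is injective because $u$ and $v$ are coprime. □

For the second system, let

$$m_j=\lfloor m/2^j\rfloor,\qquad d_j=\lfloor d/2^j\rfloor,\qquad \sigma=\#\{j\ge0: m_j\text{ and }d_j\text{ are both odd}\}.$$

Thus $\binom nm$ is even exactly when $\sigma\ge1$. For each $j\ge0$, split the coefficients by their index modulo $2^j$:

$$u(\zeta)=\sum_{a=0}^{2^j-1}\zeta^a\,u_{j,a}(\zeta^{2^j}),\qquad v(\zeta)=\sum_{a=0}^{2^j-1}\zeta^a\,v_{j,a}(\zeta^{2^j}).$$

The polynomial

$$F_j(\zeta)=\sum_{a=0}^{2^j-1}u_{j,a}(\zeta)\,v_{j,a}(-\zeta) \tag{8}$$

has degree at most $m_j+d_j$. For odd $\ell$ with $1\le\ell\le m_j+d_j$, let $\psi_{j,\ell}(u,v)$ be its coefficient of $\zeta^\ell$.

The next lemma is a polynomial version of the constructions of Milgram [6] and Lam [5], and we claim no novelty for it. We give the proof because the individual rows matter later.

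**Lemma 3.3.** *Let $\sigma\ge1$. The forms $\psi_{j,\ell}$, the form $\sum_{i\le\min(m,d)}u_iv_i$, and $\sigma-1$ zero rows make up a nonsingular system $\Psi$.*

**Proof.** For a fixed $j$, the number of forms $\psi_{j,\ell}$ is $\lceil(m_j+d_j)/2\rceil$. This equals

$$(m_j-m_{j+1})+(d_j-d_{j+1}),$$

except that it is one less when $m_j$ and $d_j$ are both odd. Summing over $j$ gives $n-\sigma$ forms, so $\Psi$ has $n$ rows.

Suppose that $u$ and $v$ are real and nonzero and that all $\psi_{j,\ell}$ vanish. We show by induction that $u/v$ is a real rational function of $\zeta^{2^j}$ for every $j$. This is clear for $j=0$.

Assume that $u/v=\rho(\zeta^{2^j})$. The powers $\zeta^a$ with $0\le a<2^j$ are linearly independent over $\mathbb R(\zeta^{2^j})$, so $u_{j,a}=\rho\,v_{j,a}$ for each $a$. Hence

$$F_j=\rho R,\qquad R(\zeta)=\sum_av_{j,a}(\zeta)\,v_{j,a}(-\zeta).$$

The polynomial $R$ is even. It is not zero, because on the imaginary axis it equals $\sum_a|v_{j,a}|^2$. By assumption $F_j$ is even. So $\rho$ is even, which completes the induction.

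A nonconstant rational function of $\zeta^{2^j}$ has degree at least $2^j$. Therefore $u/v$ is a nonzero constant $\rho_0$, and $\sum u_iv_i=\rho_0\sum v_i^2\ne0$. □

The following structural property is the key to the even case.

**Lemma 3.4.** *Let $\sigma\ge1$ and put $z_i=v_{d+1-i}$ for $1\le i\le d+1$. Then $\Psi$ has $d$ distinct rows of the Hessenberg form*

$$r_i=\sum_{k\le i}T_{ik}(u)z_k+\beta_i\,s\,z_{i+1},\qquad i=1,\dots,d, \tag{9}$$

*where the $\beta_i$ are constants and $s=u_m$.*

**Proof.** Give $\psi_{j,\ell}$ the *order* $\kappa=2^j(\ell-m_j)$, and give each zero row the order $\infty$. The remaining row is not used.

By (8), the monomials of $\psi_{j,\ell}$ are $\pm u_{a+2^ji}\,v_{a+2^j(\ell-i)}$ with $0\le a<2^j$ and $i\le m_j$. This has two consequences:

- The row involves $v_h$ only for $h\ge\kappa$.
- If $\kappa\ge0$, its only monomial containing $v_\kappa$ is $\pm u_{2^jm_j}v_\kappa$.

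*Step 1. For $1\le k\le d$, at least $d-k$ rows have order at least $k$.*

Write each $h\in\{k,\dots,d\}$ as $h=2^jb$, with $b$ odd and $b\le d_j$.

- If $m_j$ is even, assign to $h$ the row $\psi_{j,m_j+b}$, which has order $h$.
- If $m_j$ is odd and $b<d_j$, assign to $h$ the row $\psi_{j,m_j+b+1}$, which has order $h+2^j$.

Different values of $h$ receive different rows. A value is left out only if $m_j$ is odd and $b=d_j$, and this happens at most $\sigma$ times. Including the zero rows, we have found at least

$$(d-k+1)-\sigma+(\sigma-1)=d-k$$

rows.

*Step 2.* Say that a row *fits* $k$ if each of its monomials either contains some $v_h$ with $h\ge k$ or is a multiple of $u_mv_{k-1}$. *For $1\le k\le d$, at least $d-k+1$ rows fit $k$.*

Let $2^\nu$ be the largest power of 2 dividing $m$. For $j\le\nu$ we have $2^jm_j=m$. So every row $\psi_{j,\ell}$ of order $k-1$ with $j\le\nu$ fits $k$. Every row of order at least $k$ also fits $k$.

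*Case 1: $2^{\nu+1}$ does not divide $k-1$.* Then $k\ge2$. A row $\psi_{j,\ell}$ of order $k-1$ has $2^j\mid k-1$, and hence $j\le\nu$. Thus all rows of order at least $k-1$ fit $k$. By Step 1 there are at least $d-k+1$ of them.

*Case 2: $2^{\nu+1}$ divides $k-1$.* The integer $\ell=m_\nu+(k-1)/2^\nu$ is odd and at most $m_\nu+d_\nu$. The row $\psi_{\nu,\ell}$ has order $k-1$ and fits $k$. Step 1 supplies $d-k$ further rows.

*Step 3.* For $k=d,d-1,\dots,1$ in turn, choose an unused row that fits $k$. This is possible by Step 2, since only $d-k$ rows have been used when $k$ is reached. The row chosen for $k=d+1-i$ has the form (9). □

Next we pass from (9) to (6). We approximate the superdiagonal by the strictly upper part of a matrix of rank one, a device known from the theory of semiseparable matrices [15]. It works here because every superdiagonal entry is a multiple of the same form $s$.

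**Lemma 3.5.** *If $\binom nm$ is even, there is a nonsingular triangular system such that all $T_{ii}(\bar w)$ are positive for some $\bar w\in\ker s$.*

**Proof.** Start from $\Psi$, with the rows (9) listed first. By Lemma 2.1 we may perturb $\beta_d$ and assume that it is nonzero.

For $\varepsilon>0$, add $s\sum_{k=i+1}^d\varepsilon^{k-i}\beta_kz_{k+1}$ to $r_i$. This perturbation tends to zero with $\varepsilon$, so we can fix an $\varepsilon$ for which the system stays nonsingular. Put

$$t=\sum_{k=1}^d\varepsilon^k\beta_kz_{k+1}.$$

Since $\beta_d\ne0$, the forms $z_1,\dots,z_d,t$ are coordinates on $V$. The new row $i$ equals

$$\sum_{k\le i}T_{ik}(u)z_k-s\sum_{k<i}\varepsilon^{k-i}\beta_kz_{k+1}+\varepsilon^{-i}\,s\,t.$$

The first two sums involve only $z_1,\dots,z_i$, so the system is triangular.

Choose any nonzero $\bar w\in\ker s$, which is possible since $m\ge1$. Perturb the new diagonal forms slightly so that none vanishes at $\bar w$. Then change the sign of each row whose diagonal form is negative at $\bar w$. The system remains triangular and nonsingular. □

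We can now prove the main result.

**Theorem 3.1.** *Let $1\le m<n$.*

*(i) For generic data there are exactly $\binom nm$ complex steps. All are simple and have a nonsingular KKT matrix. The number of real steps has the parity of $\binom nm$.*

*Now let $c=0$, and fix any $g$ and $A$ such that $[g\ A]$ has full column rank.*

*(ii) There are positive definite $G,C_1,\dots,C_m$ for which there are exactly $\binom nm$ steps, all real and admissible. There are other positive definite choices for which all $\binom nm$ steps are real and none is admissible.*

*(iii) If $\binom nm$ is even, there are positive definite $G,C_1,\dots,C_m$ for which no real step exists. Moreover, for some $\eta>0$,*

$$\|H(y)p-Ay+g\|\ge\eta\,(1+\|p\|)(1+\|y\|)\qquad\text{for all }y\in\mathbb R^m,\ p\in\ker A^T. \tag{10}$$

*The numbers of real and of admissible steps in (ii) and (iii) are unchanged by all sufficiently small perturbations of the data. In particular, a real step exists for almost all data if and only if $\binom nm$ is odd.*

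**Proof.** (ii) Apply Lemma 3.1 to the system of Lemma 3.2, with $\bar w$ the constant polynomial 1. By Lemma 2.1, for small $\delta$ the system $\Phi_\delta$ has exactly $\binom nm$ complex zeros. They are real and simple, have $st\ne0$, and lie close to the original zeros. By (D), the matrix $S_\delta$ is positive definite at each of them when $s=1$. So every step is admissible.

For the second assertion, change the signs of the first $d$ rows and take $\bar w=-1$. The same argument makes every reduced Hessian negative definite.

(iii) Apply Lemma 3.1 to the system of Lemma 3.5. For small $\delta$, the system $\Phi_\delta$ is nonsingular, and hence so is (5). By compactness and bilinearity, the norm of (5) is at least a positive multiple of $\|(s,y)\|\,\|(p,t)\|$. Setting $s=t=1$ gives (10).

In both parts, persistence follows from Lemma 2.1 and the openness of definiteness.

(i) We count complex zeros and use conjugation, as in Behrend's argument [2]. Allow complex data with symmetric $G$ and $C_i$. Let $\mathcal G$ be the set of data having exactly $\binom nm$ steps, all simple and with a nonsingular KKT matrix.

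The set $\mathcal G$ is defined by a first order formula over $\mathbb C$, so it is constructible by Chevalley's theorem. By Lemma 2.1, it contains a Euclidean neighborhood of the first data constructed in (ii). The complement of a constructible set with an interior point lies in a proper algebraic subset. A nonzero complex polynomial cannot vanish on all real data, so generic real data belong to $\mathcal G$. For such data the nonreal steps occur in conjugate pairs. □

The rank condition on $[g\ A]$ says that the constraint gradients are independent and the feasible point is not a KKT point. Thus the first order information at such a point never rules out the failure in (iii).

Inequality (10) also shows that a small inexactness does not help. For those data, every matrix $H_k$ and every solution of (2) satisfy $\|H_k-H(y)\|\ge\eta(1+\|y\|)$.

**Corollary 3.1.** *(a) Let $\binom nm$ be odd. Add a polynomial of degree at most two to $f$ and to each $c_i$ in (1). For almost every choice of these polynomials, a real step exists at almost every $x$.*

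*(b) Let $\binom nm$ be even. There is a problem (1) with strongly convex quadratic $f,c_1,\dots,c_m$ and a nonempty compact feasible set, and a nonempty open set of starting points, at which (2) and (3) cannot both be satisfied.*

**Proof.** (a) For fixed $x$, the map from the added polynomials to the data is an affine isomorphism. Apply Theorem 3.1(i) and Fubini's theorem.

(b) Take the quadratic functions whose data at the origin are those of Theorem 3.1(iii). The data vary continuously with $x$. □

Finally we consider individual instances. Recall that deciding whether a system of quadratic equations with rational coefficients has a real solution is complete for the class $\exists\mathbb R$, and in particular NP-hard [10].

**Theorem 3.2.** *Deciding whether rational data have a real step is $\exists\mathbb R$-complete. This remains true when $A$ has orthonormal columns and the reduced Hessian is the identity for every $y$, so that every real step is admissible.*

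**Proof.** Membership is immediate from (4). For hardness, let

$$Q_j(z)=\sum_{i,l}\alpha^j_{il}z_iz_l+b_j^Tz+e_j,\qquad j=1,\dots,k,\quad z\in\mathbb R^k.$$

Adding unused variables or zero equations brings any quadratic system to this square form. In the variables $x=(z,\xi_0,\xi)\in\mathbb R^k\times\mathbb R\times\mathbb R^k$, define

$$f=\tfrac12\|z\|^2+\sum_j\xi_j(z_j+b_j^Tz+e_j),$$

$$c_0=\xi_0-1,\qquad c_i=\xi_i+\xi_0z_i-\sum_{j,l}\alpha^j_{il}\xi_jz_l\quad(1\le i\le k).$$

At $x=0$, the columns of $A$ are the coordinate vectors of $\xi_0,\dots,\xi_k$, and the reduced Hessian is $\nabla^2_{zz}L=I$. The linearized constraints give $p=(z,1,0)$.

Since all functions are quadratic, the first equation of (4) is $\nabla_xL(p,y)=0$. Its $z$ components give $y_i=z_i$ for $1\le i\le k$. Its $\xi_0$ component gives $y_0=-\|z\|^2$. Its $\xi_j$ component then gives $Q_j(z)=0$. So the real steps correspond bijectively to the real zeros of $(Q_1,\dots,Q_k)$. □

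## 4. Explicit examples

The examples in this section are exact and can be checked by hand.

**Example 4.1** ($n=2$, $m=1$). Minimize $x_1^2+x_1x_2+x_2^2-2x_1$ subject to $\frac12(x_1^2+x_2^2-1)=0$. At the feasible point $(0,1)$ we must have $p=(z,0)$, and (4) reads

$$2z-1=yz,\qquad z+2=y.$$

Eliminating $y$ gives $z^2+1=0$. So the step can fail to exist even for a strongly convex quadratic on a circle.

**Example 4.2** ($n=4$, $m=2$). Minimize $x_1x_3-x_2x_4-x_2$ subject to

$$x_3+x_1x_2=0,\qquad x_4+\tfrac12x_1^2-x_2x_3=0.$$

At the origin we must have $p=(z_1,z_2,0,0)$, and (4) reads

$$y_1z_2+y_2z_1=0,\qquad y_1z_1=-1,\qquad z_1-y_1+y_2z_2=0,\qquad z_2=-y_2.$$

The first and last equations give $y_2(z_1-y_1)=0$. If $y_2=0$, the third gives $z_1=y_1$. In either case $y_1^2=-1$, so there is no real step.

Table 1 applies Theorem 3.1 to the sizes with $m<n$ that occur in Tables 4 and 5 of [8]. It concerns these sizes, not the particular test problems.

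**Table 1.** Generic existence of a real step.

| $(n,m)$ | (2,1) | (3,1) | (3,2) | (4,2) | (4,3) | (5,2) | (5,3) |
|---|---|---|---|---|---|---|---|
| Complex steps | 2 | 3 | 3 | 6 | 4 | 10 | 10 |
| Real step for almost all data | no | yes | yes | no | no | no | no |

Our proofs do not use the convergence theory of [8]. The last example shows that convergence is a separate issue, even when the step exists and is unique.

**Example 4.3.** Minimize $\sqrt{1+x_1^2}+x_1x_2$ subject to $x_2=0$. At $x=(\pm1,0)$ the unique step is $p=(\mp2,0)$, $y=\mp1$, and it is admissible. With this multiplier held fixed, as in [8], the measure $\frac12\|\nabla_xL\|^2$ falls from $9/4$ at $x$ to $1/4$ at $x+p$. Its directional derivative at $x$ is $-9/2$.

The iterates are feasible, so the switching condition of [8] holds and the filter is never augmented. The Armijo test with their parameter $\eta_\omega=1/4$ accepts the unit step. The iterates therefore alternate between $(1,0)$ and $(-1,0)$, neither of which is a KKT point, although Assumptions G of [8] hold. Hence [8, Theorem 3.2] needs a further hypothesis. The cause is that the change of multiplier between iterations undoes the decrease.

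## 5. Conclusion

Evaluating the SQP Hessian at the new multiplier turns one linear solve into a bilinear problem with generically $\binom nm$ complex solutions. A real solution exists for almost all data exactly when $\binom nm$ is odd. Positive definite Hessians do not prevent failure in the even case, and in no size do they guarantee that an admissible step exists or that it is unique.

These results concern condition (3) as stated in [8]. They do not apply to implementations that use the previous multiplier or a quasi-Newton matrix without enforcing (3). We have not determined the least generic number of real steps in the odd case, and it would be interesting to know whether it is always one.

## References

[1] J. F. Adams, P. D. Lax, R. S. Phillips, *On matrices whose real linear combinations are nonsingular*, Proc. Amer. Math. Soc., 16 (1965), 318–322.

[2] F. Behrend, *Über Systeme reeller algebraischer Gleichungen*, Compositio Math., 7 (1940), 1–19.

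[3] R. Fletcher, S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program., 91 (2002), 239–269.

[4] H. Hopf, *Ein topologischer Beitrag zur reellen Algebra*, Comment. Math. Helv., 13 (1940/41), 219–239.

[5] K. Y. Lam, *Construction of some nonsingular bilinear maps*, Bol. Soc. Mat. Mexicana, 13 (1968), 88–94.

[6] R. J. Milgram, *Immersing projective spaces*, Ann. of Math., 85 (1967), 473–482.

[7] J. Nocedal, S. J. Wright, *Numerical Optimization*, second edition, Springer, New York, 2006.

[8] Y. Pei, L. Dong, W. Kong, *A penalty-free algorithm for solving nonlinear equality constrained optimization*, accepted January 29, 2021.

[9] K. Ranestad, A. Seigal, K. Wang, *A real generalized trisecant trichotomy*, arXiv:2409.01356.

[10] M. Schaefer, D. Štefankovič, *Fixed points, Nash equilibria, and the existential theory of the reals*, Theory Comput. Syst., 60 (2017), 172–193.

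[11] B. Shapiro, M. Shapiro, *On eigenvalues of rectangular matrices*, Proc. Steklov Inst. Math., 267 (2009), 248–255.

[12] E. Stiefel, *Über Richtungsfelder in den projektiven Räumen und einen Satz aus der reellen Algebra*, Comment. Math. Helv., 13 (1940/41), 201–218.

[13] T. Sumi, M. Miyazaki, T. Sakata, *Typical ranks for 3-tensors, nonsingular bilinear maps and determinantal ideals*, arXiv:1512.08452.

[14] R. A. Tapia, *Diagonalized multiplier methods and quasi-Newton methods for constrained optimization*, J. Optim. Theory Appl., 22 (1977), 135–194.

[15] R. Vandebril, M. Van Barel, N. Mastronardi, *A note on the representation and definition of semiseparable matrices*, Numer. Linear Algebra Appl., 12 (2005), 839–858.

[16] A. Wächter, L. T. Biegler, *Line search filter methods for nonlinear programming: motivation and global convergence*, SIAM J. Optim., 16 (2005), 1–31.
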